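\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of Bellman's optimality condition for day-to-day congestion pricing with Poisson demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tolls levied on one day influence how many people travel on the next. Gehlot, Honnappa and Ukkusuri modeled this effect as a Markov decision process (MDP) with finitely many positive toll levels, in which demand is Poisson with mean inversely proportional to the previous day's total system travel time. Under a restriction on the parameters, they concluded that the optimal average cost does not depend on the initial demand, satisfies Bellman's equation, and is attained by a stationary policy. This paper gives a short, self-contained proof of that theorem. We write Bellman's equation as a system of linear inequalities with nonnegative coefficients and take the largest bounded solution. No recurrence theory, weighted norm or contraction mapping theorem is used. The total system travel time only has to be bounded away from zero and bounded above by a constant multiple of $2^x$ at demand $x$. As a result, the restriction on the parameters disappears, and Bureau of Public Roads travel time functions are covered with or without piece-wise linear approximation.
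\end{abstract}

\section{Introduction}

Congestion pricing (CP) uses tolls to influence whether and where people drive. In day-to-day CP, the tolls are revised as travelers respond to what they have experienced. \citet{sandholm2002} studied such adjustment in continuous time. \citet{rambha2016} used an average cost Markov decision process (MDP) to price a network with fixed demand and stochastic route choice. \citet{gehlot2018} allowed the demand itself to be random and elastic. Their MDP has infinitely many states and unbounded travel times, so the existence of an optimal policy requires proof.

The main theorem of \citet{gehlot2018} says that Bellman's equation for this MDP has a solution, which yields the optimal average cost and an optimal stationary policy. Their proof is the only one we know of for this model. It quotes a theorem of \citet{bertsekas2012} on MDPs with unbounded costs and checks its four hypotheses in nine lemmas and four propositions. The checking uses Foster's theorem, the basic limit theorem of Markov chains, and the piece-wise linear structure of the traffic equilibrium. The fourth hypothesis is obtained only under an inequality on the parameters, which fails on any given network once the demand level is high enough.

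The general MDP literature offers a shorter route when costs are bounded and some state is entered in one step with probability at least $\delta>0$, whatever the current state and action. \citet{ross1968} removed the mass $\delta$ from that state and so reduced the problem to a discounted one. \citet{gubenko1975} extended the reduction to a general minorization condition; see \citet{feinberg2017} for the history. In its current form, the argument shows that a modified Bellman operator is a contraction and applies Banach's fixed point theorem \citep[Section~2.2.1]{kara2023}.

How much of this theory does the pricing problem need? We observe that positive tolls bound the mean of the next day's demand. This one fact bounds the expected cost per day from above and the probability of zero demand from below, so Ross's subtraction is available. After the subtraction, the contraction argument can be dropped as well, because a pointwise supremum already solves the equation. The supremum device is classical. It is the idea behind Perron's method, the fixed point theorem of \citet{tarski1955}, and the linear programming formulation of MDPs \citep{puterman2014}. A recent use of order arguments for finite-state average reward problems is in \citet{wang2026}. The passage from Bellman's equation to optimality is the usual telescoping sum \citep{derman1966,ross1968}. We claim none of these devices as new, and we prove everything that we use.

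The contributions of this paper are the following:
\begin{itemize}
\item We prove the theorem of \citet{gehlot2018} with one Poisson sum, one supremum and one telescoping sum.
\item We show that, for any finite set of positive tolls, the theorem holds at every demand level. This is true for the Bureau of Public Roads (BPR) travel time functions as well as for their piece-wise linear approximations.
\item We recover, in a few lines, the four hypotheses checked in the earlier work, although our proof does not need them.
\end{itemize}

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:method} gives the proof, which is complete in Section~\ref{sec:bellman}, and compares it with the earlier analysis. Section~\ref{sec:conclusion} concludes. The appendices treat larger networks and general MDPs with unbounded costs.

\section{Problem Statement}\label{sec:problem}

The model is that of \citet{gehlot2018}. One origin-destination (OD) pair is joined by $R$ non-overlapping routes (see Appendix~\ref{app:networks} for other networks). Each day, a tolling agency observes the demand and sets a toll on every route.

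\subsection{State space}
The state $x_k$ is the demand on day $k$. It lies in $S=\{0,1,2,\ldots\}$.

\subsection{Action space}
An action is a toll vector $u=(u^1,\ldots,u^R)$. Its entries come from a finite set with least element $\tau^{min}>0$ and greatest element $\tau^{max}$. The actions allowed at state $i$ form a nonempty finite set $U(i)$.

\subsection{Transition probabilities}
Let $TSTT(i,u)$ be the total system travel time at demand $i$ and tolls $u$, and let $\theta>0$ be the demand level. The next state is Poisson distributed:
\begin{equation}\label{eq:p}
p_{ij}(u)=e^{-s}\frac{s^j}{j!},\qquad\text{where } s=\frac{\theta}{TSTT(i,u)}.
\end{equation}

\subsection{Costs}
The expected cost of action $u$ at state $i$ is
\begin{equation}\label{eq:g}
g(i,u)=\sum_{j=0}^\infty p_{ij}(u)\,TSTT(j,u).
\end{equation}

\subsection{Objective}
A stationary policy $\mu$ selects an action $\mu(i)\in U(i)$ at each state $i$. Its average cost is
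\begin{equation}\label{eq:J}
J_\mu(i)=\lim_{K\to\infty}\frac1K\,E\Bigg\{\sum_{k=0}^{K-1}g(x_k,\mu(x_k))\ \Bigg|\ x_0=i\Bigg\}.
\end{equation}
We will see that this limit exists. The optimal average cost is $J^*(i)=\inf_\mu J_\mu(i)$, and $\mu$ is \emph{optimal} if $J_\mu(i)=J^*(i)$ for all $i$.

\subsection{Total system travel time}\label{sec:tstt}
Route $r$ has travel time $c^r(y)\ge0$ at flow $y\ge 0$. In \citet{gehlot2018}, $c^r$ is a continuous, increasing, piece-wise linear approximation, with finitely many pieces, of a BPR function $cy^a+b$, where $a,b,c>0$. We also allow $c^r$ to be the BPR function itself. The demand $x$ splits into Wardrop equilibrium flows $x^1,\ldots,x^R\ge0$ with sum $x$. Adding the tolled travel times of all routes, used or unused, gives
\begin{equation}\label{eq:tstt}
TSTT(x,u)=\sum_{r=1}^R\big(c^r(x^r)+u^r\big).
\end{equation}
This is Equation (3) of \citet{gehlot2018}. The only property of the equilibrium that we use is $0\le x^r\le x$.

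\section{Solution methodology}\label{sec:method}

We prove the theorem under a single assumption on $TSTT$, and then check that every instance of the model satisfies it.

\subsection{Bellman's optimality condition}\label{sec:bellman}

\begin{assumption}\label{as:T}
There are positive constants $\underline T$ and $\overline T$ such that $\underline T\le TSTT(x,u)\le\overline T\,2^x$ for all $x\in S$ and $u\in U(x)$.
\end{assumption}

Our main statement is the following.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{as:T}, for every $\theta>0$ there are a number $\lambda^*$ and a bounded sequence $h^*$ such that
\begin{equation}\label{eq:bellman}
h^*(i)+\lambda^*=\min_{u\in U(i)}\Bigg[g(i,u)+\sum_{j=0}^\infty p_{ij}(u)h^*(j)\Bigg],\qquad i\in S.
\end{equation}
Moreover, $J^*(i)=\lambda^*$ for all $i$, and every stationary policy that attains the minimum at all states is optimal.
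\end{proposition}

Put $M=\theta/\underline T$, $\delta=e^{-M}$ and $\bar g=\overline Te^{M}$. The first lemma contains all that we need from the Poisson distribution.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{as:T}, $p_{i0}(u)\ge\delta$ and $0\le g(i,u)\le\bar g$ for all $i\in S$ and $u\in U(i)$.
\end{lemma}

\begin{proof}
The mean $s$ in \eqref{eq:p} is at most $M$. Hence $p_{i0}(u)=e^{-s}\ge\delta$, and
\[
0\le g(i,u)\le\overline T\sum_{j=0}^\infty e^{-s}\frac{(2s)^j}{j!}=\overline Te^{s}\le\bar g.\qedhere
\]
\end{proof}

Next we solve Bellman's equation.

\begin{lemma}\label{lem:sup}
Under Assumption~\ref{as:T}, Equation~\eqref{eq:bellman} has a solution with $0\le h^*\le\bar g/\delta$ and $\lambda^*=\delta h^*(0)$.
\end{lemma}

\begin{proof}
Let $H$ be the set of bounded sequences $h$ that satisfy
\begin{equation}\label{eq:sub}
h(i)\le g(i,u)+\big(p_{i0}(u)-\delta\big)h(0)+\sum_{j=1}^\infty p_{ij}(u)h(j)\qquad\text{for all } i\in S,\ u\in U(i).
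\end{equation}
By Lemma~\ref{lem:bounds}, $0\in H$, and the coefficients of $h$ on the right are nonnegative with sum $1-\delta$. Every $h\in H$ therefore has $\sup h\le\bar g+(1-\delta)\sup h$, that is, $h\le\bar g/\delta$. So
\[
h^*(i)=\sup_{h\in H}h(i)
\]
lies in $[0,\bar g/\delta]$. In \eqref{eq:sub}, replace $h$ by the larger sequence $h^*$ on the right, and then take the supremum over $h\in H$ on the left. This shows that $h^*\in H$.

Suppose that at some state $i$ the inequalities \eqref{eq:sub} for $h^*$ are all strict. There are finitely many of them, so we can increase the single entry $h^*(i)$ by the smallest of their gaps. No right-hand side decreases, and no left-hand side at another state changes. The new sequence is thus in $H$, contrary to the definition of $h^*(i)$. Hence at each state some action gives equality in \eqref{eq:sub}. Adding $\delta h^*(0)$ to both sides gives \eqref{eq:bellman}.
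\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $h^*$ and $\lambda^*$ from Lemma~\ref{lem:sup}, and run a stationary policy $\mu$ from $x_0=i$. By \eqref{eq:bellman},
\[
E\{g(x_k,\mu(x_k))\}\ge\lambda^*+E\{h^*(x_k)\}-E\{h^*(x_{k+1})\}.
\]
Averaging over $k=0,\ldots,K-1$ gives
\begin{equation}\label{eq:telescope}
\frac1K\,E\Bigg\{\sum_{k=0}^{K-1}g(x_k,\mu(x_k))\Bigg\}\ge\lambda^*+\frac{h^*(i)-E\{h^*(x_K)\}}{K}.
\end{equation}
The last term tends to zero because $h^*$ is bounded. If $\mu$ attains the minimum in \eqref{eq:bellman} at all states, then \eqref{eq:telescope} is an equality, so $J_\mu(i)$ exists and equals $\lambda^*$. Such a policy exists because the action sets are finite.

For an arbitrary $\mu$, the limit \eqref{eq:J} exists by the same argument applied to the action sets $\{\mu(i)\}$. Then \eqref{eq:telescope} gives $J_\mu(i)\ge\lambda^*$.
\end{proof}

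It remains to check the assumption.

\begin{proposition}\label{prop:model}
Every instance of the model of Section~\ref{sec:problem} satisfies Assumption~\ref{as:T}.
\end{proposition}

\begin{proof}
Each $c^r$ is bounded above by a polynomial, so there is a constant $C$ with $0\le c^r(y)\le C2^y$ for all $r$ and all $y\ge0$. Since $0\le x^r\le x$, Equation~\eqref{eq:tstt} gives
\[
R\tau^{min}\le TSTT(x,u)\le R(C+\tau^{max})2^x.\qedhere
\]
\end{proof}

This completes the proof of the theorem of \citet{gehlot2018}, for all $\theta>0$.

\subsection{Comparison with the earlier analysis}\label{sec:comparison}

\citet{gehlot2018} work with weights $v_0,v_1,\ldots$ such that $\inf_iv_i>0$. Their four assumptions can be written as follows.
\begin{itemize}
\item[(C1)] Starting from state $0$ under a policy $\mu$, let $C_\mu$ and $N_\mu$ be the expected cost and the expected time until the first return to $0$. Each $C_\mu$ is finite, and $\sup_\mu N_\mu<\infty$.
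\item[(C2)] $\sup_{i,u}|g(i,u)|/v_i<\infty$.
\item[(C3)] $\sup_{i,u}\sum_{j\ge0}p_{ij}(u)v_j/v_i<\infty$.
\item[(C4)] For some $\rho\in(0,1)$ and some integer $m\ge1$, the $m$-step transition probabilities satisfy $\sum_{j\ge1}p^m_{ij}(\mu)v_j\le\rho v_i$ for all $i$ and $\mu$.
\end{itemize}
All four follow from Lemma~\ref{lem:bounds} and the bound on the Poisson mean.

\begin{proposition}\label{prop:four}
Let Assumption~\ref{as:T} hold, and let $v_i=1+\kappa i$ with $\kappa\ge0$. Then (C1)--(C3) hold. If $\kappa M<\delta$, then (C4) holds with $m=1$. In particular, all four conditions hold for every $\theta>0$ with the weights $v_i=1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bounds}, the return time to $0$ exceeds $k$ with probability at most $(1-\delta)^k$. So $N_\mu\le1/\delta$ and $C_\mu\le\bar g/\delta$, which is (C1). The bound $0\le g\le\bar g$ gives (C2). The mean of the next state is at most $M$, so $\sum_{j\ge0}p_{ij}(u)v_j\le1+\kappa M$, which gives (C3). Removing the term $j=0$ leaves at most $\rho=1+\kappa M-\delta$. Since $v_i\ge1$, this gives (C4) when $\kappa M<\delta$.
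\end{proof}

Up to a constant factor, the weights of \citet{gehlot2018} are $1+\kappa i$, with a slope $\kappa>0$ determined by the network and the tolls. With their lower bound on $TSTT$ as $\underline T$, their restriction on the parameters reads $\kappa M\le e^{-M}$. It thus comes from the choice of weights. It is also severe. Their two-route test problem has $\theta=100$, and $TSTT=5.5$ at zero demand and minimum tolls. There $M>18$, and the restriction would require $\kappa<10^{-9}$.

Most of our simplification comes from Lemma~\ref{lem:bounds}, which shows that the costs are bounded even though the travel times are not. Given that lemma, one could also finish by the method of \citet{ross1968}. That route needs a Lipschitz estimate for the modified Bellman operator, completeness of the space of bounded sequences, and Banach's theorem. Lemma~\ref{lem:sup} replaces these three ingredients by a supremum of real numbers. This second saving is the smaller one. The contraction argument would also give uniqueness of the fixed point and a rate of convergence, but neither is part of the theorem.

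\section{Conclusions and future directions}\label{sec:conclusion}

We have given an elementary proof of Bellman's optimality condition for the day-to-day pricing model of \citet{gehlot2018}. With finitely many positive toll levels, and with BPR travel times or their piece-wise linear approximations, an optimal stationary policy exists at every demand level. It can be read off from the largest bounded solution of the linear inequalities \eqref{eq:sub}.

Our bound $\bar g/\delta$ on $h^*$ grows exponentially with $\theta$. This is harmless for existence, but it is too weak to give useful error estimates for the truncation and aggregation methods of \citet{gehlot2018} at high demand. Sharper bounds that use the shape of the travel time functions would be a natural next step.

\appendix

\section{Extension to overlapping routes and multiple OD pairs}\label{app:networks}

Consider any finite network with tolls on its links. Let the link travel time functions and the toll levels be as in Section~\ref{sec:problem}. Suppose that the total demand $x$ is divided among OD pairs and cycle-free routes by a fixed rule that depends on $(x,u)$. Each link flow $x^l$ then lies in $[0,x]$, so
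\[
\tau^{min}\le c^l(x^l)+u^l\le(C+\tau^{max})2^x
\]
with $C$ chosen as in the proof of Proposition~\ref{prop:model}. Whether $TSTT$ adds the tolled travel times over links or over routes, it is a sum of a fixed positive number of such terms. So Assumption~\ref{as:T} holds and Proposition~\ref{prop:main} applies, without any reduction of the network.

\citet{gehlot2018} handle their larger networks by representing $TSTT(x,u)$, at each point, as one of finitely many linear forms in $(x,u)$ with positive coefficients. Any such function is bounded below by a positive constant and above by an affine function of $x$, so it also satisfies Assumption~\ref{as:T}.

\section{Extension to general MDPs with unbounded costs}\label{app:general}

Proposition~1 of \citet{gehlot2018}, which they quote from \citet{bertsekas2012}, can be read as a statement about any MDP that satisfies (C1)--(C4). The pricing problem does not need this generality. For completeness, we show that taking suprema proves the general statement too, and that (C1) can be omitted. Inequality \eqref{eq:W} below is a Lyapunov condition in the sense of \citet{hordijk1974}, and the existence of $W$ is known \citep[Proposition~1]{feinberg2017}. The substitution $f=h+\lambda W$ is, up to scaling, that of \citet{akian2013}.

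Let $B(S)$ be the set of sequences $f$ with $\sup_i|f(i)|/v_i<\infty$, ordered pointwise. We first record the argument of \citet{tarski1955} in the form that we need.

\begin{lemma}\label{lem:tarski}
Let $F:B(S)\to B(S)$ preserve order, let $b\in B(S)$, and put $H=\{f\in B(S):f\le Ff,\ f\le b\}$. If $H$ is nonempty and $Ff\le b$ for all $f\in H$, then the pointwise supremum $f^*$ of $H$ is a fixed point of $F$.
\end{lemma}

\begin{proof}
The sequence $f^*$ lies between an element of $H$ and $b$, so it is in $B(S)$. Each $f\in H$ has $f\le Ff\le Ff^*$. Hence $f^*\le Ff^*$ and $f^*\in H$. It follows that $Ff^*\le F(Ff^*)$ and $Ff^*\le b$. So $Ff^*\in H$, which gives $Ff^*\le f^*$.
\end{proof}

\begin{proposition}
Consider any MDP on $S$ that has nonempty finite action sets and satisfies (C2)--(C4). Then the conclusions of Proposition~\ref{prop:main} hold, with $h^*\in B(S)$ in place of a bounded $h^*$.
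\end{proposition}

\begin{proof}
By (C2), we may scale $v$ so that $v_i\ge1$ and $|g(i,u)|\le v_i$. Write $Q_uf(i)=\sum_{j\ge1}p_{ij}(u)f(j)$ and $Q_\mu f(i)=Q_{\mu(i)}f(i)$. By (C3), there is a constant $D$ with $Q_\mu v\le Dv$ for all $\mu$. By (C4), $Q_\mu^mv\le\rho v$, since $Q_\mu^m$ counts only the paths that avoid $0$ at times $1,\ldots,m$. Hence
\[
\sum_{k\ge0}Q_\mu^kv\le Lv,\qquad\text{where } L=\frac{1+D+\cdots+D^{m-1}}{1-\rho}.
\]

First let $F_1f(i)=v_i+\max_uQ_uf(i)$. This map takes $B(S)$ to itself, preserves order, and has $0\le F_10$. Suppose that $f\in B(S)$ and $f\le F_1f$. Choose $\mu$ attaining the maxima and iterate to get $f\le\sum_{k<n}Q_\mu^kv+Q_\mu^nf$. The last term tends to zero, because its absolute value is at most a constant times $Q_\mu^nv$. So $f\le Lv$. The same bound applies to $F_1f$, because $F_1f\le F_1(F_1f)$. Lemma~\ref{lem:tarski} with $b=Lv$ now gives a fixed point $W\ge0$ of $F_1$, and
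\begin{equation}\label{eq:W}
1\le v_i+Q_uW(i)\le W(i)\le Lv_i\qquad\text{for all } i\in S,\ u\in U(i).
\end{equation}

Next let
\[
F_2f(i)=\min_{u\in U(i)}\bigg[g(i,u)+Q_uf(i)+\frac{W(i)-1-Q_uW(i)}{W(0)}\,f(0)\bigg].
\]
By \eqref{eq:W}, this map also takes $B(S)$ to itself and preserves order. Every $f\in B(S)$ can be written as $h+\lambda W$ with $\lambda=f(0)/W(0)$ and $h(0)=0$. In these terms,
\begin{equation}\label{eq:residual}
F_2f(i)-f(i)=\min_{u\in U(i)}\big[g(i,u)+Q_uh(i)\big]-h(i)-\lambda.
\end{equation}
Since $h(0)=0$, a fixed point of $F_2$ gives a solution of \eqref{eq:bellman}. To find one, let $b=\bar h+\bar\lambda W\ge0$, where $\bar\lambda=W(0)$, $\bar h(0)=0$, and $\bar h(i)=W(i)$ for $i\ge1$. By \eqref{eq:W},
\[
|g(i,u)|+Q_u\bar h(i)\le W(i)\le\bar h(i)+\bar\lambda.
\]
So \eqref{eq:residual} gives $F_2b\le b$ and $-b\le F_2(-b)$. Lemma~\ref{lem:tarski} therefore applies to $F_2$ and yields a solution $(\lambda^*,h^*)$ of \eqref{eq:bellman} with $h^*\in B(S)$.

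Finally, \eqref{eq:W} implies $\sum_{j\ge0}p_{ij}(u)W(j)\le(1-1/L)W(i)+W(0)$. By induction, $E\{W(x_K)\}\le W(x_0)+LW(0)$ for all $K$ under every policy. Since $|h^*|$ is at most a constant times $W$, the last term of \eqref{eq:telescope} again tends to zero. Conditions (C2)--(C4) are preserved when the action sets are restricted to $\{\mu(i)\}$, so the rest of the proof of Proposition~\ref{prop:main} is unchanged.
\end{proof}

\end{document}
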